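\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HC}{\mathcal{H}}
\newcommand{\ol}{\overline}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\dist}{dist}

\title{The critical \L{}ojasiewicz exponent for Newton-like dynamics\\ with H\"older continuous gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study the Newton-like system
\begin{equation*}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0
\end{array}\right.\end{equation*}
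in $\R^n$, where $\lambda>0$, $\phi$ is convex and $\phi+\psi$ is bounded from below. The gradient of $\psi$ is $\alpha$-H\"older and that of $\phi$ is $\beta$-H\"older, with $\beta=0$ allowing nonsmooth $\phi$. We show that convergence is governed by the number
$$\theta^*=\max\left\{\alpha,\ \frac{\alpha}{1+\alpha-\beta},\ 1-\frac{1-\beta}{\alpha(1+\beta)}\right\}.$$
Bounded trajectories converge if $\phi+\psi$ has \L{}ojasiewicz exponent $\theta<\theta^*$. For every $\theta\in(\theta^*,1)$ we construct, in a dimension depending on the exponents, an example in which the limit set of a bounded trajectory is a circle. For $\alpha<1$ and $\beta\le 1/3$ this is done in $\R^7$ and includes $\theta=\theta^*$. Hence the Kurdyka-\L{}ojasiewicz property guarantees convergence exactly when $\alpha=1$ or $\beta=1$. Below the threshold we derive convergence rates; the polynomial ones have optimal exponents when $\alpha,\beta<1$ and $\theta\ge\alpha/(1+\alpha)$. No threshold occurs if both $\phi$ and $\psi$ are definable.

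\section{Introduction and preliminaries}\label{sec1}

The dynamical system
\begin{equation}\label{dyn}\left\{\begin{array}{l}
v(t)\in\partial\phi(x(t))\\
\lambda\dot x(t)+\dot v(t)+v(t)+\nabla\psi(x(t))=0
\end{array}\right.\end{equation}
is a continuous Levenberg-Marquardt method for minimizing $f:=\phi+\psi$. Here $\lambda>0$, the function $\phi:\R^n\to\R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, and $\psi:\R^n\to\R$ is continuously differentiable. The system goes back to Attouch and Svaiter \cite{as} and to Abbas, Attouch and Svaiter \cite{aas}, who proved convergence of its trajectories for convex problems.

Bo\c t and Csetnek \cite{bc} allowed $\psi$ to be nonconvex. They proved that bounded trajectories converge if $f$ has the Kurdyka-\L{}ojasiewicz (KL) property and both $\nabla\phi$ and $\nabla\psi$ are Lipschitz continuous, and they obtained the usual rates in terms of the \L{}ojasiewicz exponent. The smoothness of $\phi$ enters through the inequality $\langle\dot x,\dot v\rangle\ge\rho\|\dot v\|^2$, and they point out that their argument depends on it.

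Later work on related systems keeps an assumption of this kind. Garrido, P\'erez-Aros and Vilches \cite{gpv} allow nonsmooth objectives, but the map playing the role of $\lambda I+\partial\phi$ is locally Lipschitz. Niu \cite{niu} proves KL convergence of the continuous difference-of-convex flow for components of class $C^3$. In discrete time, Ouyang and Milzarek \cite{om} handle a nonsmooth $\phi$ by means of the normal map, and there the Lipschitz condition is placed on $\nabla\psi$.

This paper determines how much regularity the KL theory of \eqref{dyn} needs. For $\alpha\in(0,1]$ and $\beta\in[0,1]$ we write $(\phi,\psi)\in\HC(\alpha,\beta)$ if $\nabla\psi$ is $\alpha$-H\"older continuous on $\R^n$ and, in case $\beta>0$, $\phi$ is finite and differentiable with $\beta$-H\"older continuous gradient on $\R^n$. Put
\begin{equation}\label{thr}
\theta_1=\alpha,\qquad\theta_2=\frac{\alpha}{1+\alpha-\beta},\qquad\theta_3=1-\frac{1-\beta}{\alpha(1+\beta)},\qquad
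\theta^*=\max\{\theta_1,\theta_2,\theta_3\}.
\end{equation}
We have $\theta^*=1$ if and only if $\alpha=1$ or $\beta=1$. For $\beta<1$, the inequality $\theta_2\ge\theta_1$ means $\beta\ge\alpha$, and $\theta_3\ge\theta_2$ means $\beta(1+\alpha)\ge1$. Each of the three numbers is the largest on an open set of pairs $(\alpha,\beta)$, and the three regions meet at $\alpha=\beta=(\sqrt5-1)/2$.

Our main result, Theorem \ref{main}, is a lower bound. For every $\theta\in(\theta^*,1)$ there is a pair in $\HC(\alpha,\beta)$ such that $f$ is bounded from below and has \L{}ojasiewicz exponent $\theta$, while a bounded trajectory of \eqref{dyn} accumulates on a whole circle. Theorem \ref{conv} gives convergence for $\theta<\theta^*$, so the threshold is exact. In particular, either of the two Lipschitz conditions of \cite{bc} can be relaxed, but convergence fails once both are weakened to H\"older conditions, however close the exponents are to $1$. In the classical examples of nonconvergent gradient curves \cite{pm,ama} the objective violates the KL property. In ours it satisfies it, and its bounded gradient curves converge.

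Two restrictions should be kept in mind. The dimension of the examples is $7$ for $\beta\le1/3$, and otherwise depends on $\alpha,\beta,\theta$. For $\theta^*<1$, the borderline case $\theta=\theta^*$ is settled, negatively, when $\beta\le1/3$ or $\theta_1>\max\{\theta_2,\theta_3\}$; we leave it open for the other pairs.

We also show that such examples cannot be built from a definable pair $(\phi,\psi)$ (Theorem \ref{definable}). In Section \ref{sec5} we prove that below the threshold the usual rates for exponents at least $1/2$ hold with $\theta/\theta^*$ in place of $\theta$, and we discuss their optimality.

\medskip
We now fix the terminology. We denote by $\partial_Lf=\partial\phi+\nabla\psi$ the limiting subdifferential of $f$, by $\crit f$ the set of its zeros, and by $\omega(x)$ the set of cluster points of $x(t)$ as $t\to+\infty$. The letters $c,C$ stand for positive constants that may change from line to line.

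\begin{definition}[see \cite{loj,kur,ab,bst}]
The function $f$ has the \emph{KL property} at $\ol x$ if there are $\eta>0$ and a continuous concave $\varphi:[0,\eta)\to[0,+\infty)$, with $\varphi(0)=0$ and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$, such that
$$\varphi'\big(f(x)-f(\ol x)\big)\dist\big(0,\partial_Lf(x)\big)\ge1$$
for all $x$ near $\ol x$ with $0<f(x)-f(\ol x)<\eta$. We call $\varphi$ a desingularizing function.

We say that $f$ has \emph{\L{}ojasiewicz exponent} $\theta\in(0,1)$ if every $\ol x\in\crit f$ has a neighborhood on which $|f(x)-f(\ol x)|^\theta\le C\|x^*\|$ for all $x^*\in\partial_Lf(x)$.
\end{definition}

A function with \L{}ojasiewicz exponent $\theta$ has the KL property at all points of the domain of $\partial_Lf$. At critical points one can take $\varphi(s)=Cs^{1-\theta}$.

For $\beta>0$ we write $q=1+1/\beta$, which is the exponent conjugate to $1+\beta$. Note that
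\begin{equation}\label{t3}
\theta_3=1-\frac{q-2}{\alpha q}.
\end{equation}
The next lemma is the well-known H\"older form of the Baillon-Haddad theorem.

\begin{lemma}\label{bh}
Let $\beta\in(0,1]$ and let $\phi:\R^n\to\R$ be convex. Then $\phi$ has a $\beta$-H\"older gradient if and only if, for some $M$,
\begin{equation}\label{second}
\phi(x+h)+\phi(x-h)-2\phi(x)\le M\|h\|^{1+\beta}\quad\forall x,h\in\R^n.
\end{equation}
In this case, for all $x,x'$,
\begin{equation}\label{coco}
\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle\ge c\|\nabla\phi(x')-\nabla\phi(x)\|^q .
\end{equation}
\end{lemma}

\begin{proof}
A H\"older gradient gives \eqref{second} by integration. Conversely, \eqref{second} yields $0\le\phi(x+h)-\phi(x)-\langle v,h\rangle\le M\|h\|^{1+\beta}$ for $v\in\partial\phi(x)$, so $\phi$ is differentiable. With $v=\nabla\phi(x)$ and $v'=\nabla\phi(x')$ we get
$$\phi(x)+\langle v,x'+h-x\rangle\le\phi(x'+h)\le\phi(x')+\langle v',h\rangle+M\|h\|^{1+\beta}.$$
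Optimizing over $h$ gives \eqref{coco}. Adding \eqref{coco} to the same inequality with $x,x'$ interchanged gives $\|v'-v\|\le C\|x'-x\|^\beta$.
\end{proof}

We shall also use Whitney's extension theorem, in the form of \cite[Chapter VI, Section 2.3, Theorem 4]{stein}.

\begin{lemma}\label{whitney}
Let $K\subseteq\R^n$ be compact and $\alpha\in(0,1]$. Suppose that $\Psi:K\to\R$ and $p:K\to\R^n$ satisfy, for all $\xi,\xi'\in K$,
\begin{equation}\label{wh}
\|p(\xi')-p(\xi)\|\le C\|\xi'-\xi\|^\alpha,\qquad|\Psi(\xi')-\Psi(\xi)-\langle p(\xi),\xi'-\xi\rangle|\le C\|\xi'-\xi\|^{1+\alpha}.
\end{equation}
Then Whitney's extension operator produces a bounded function $\psi_0:\R^n\to\R$ with $\alpha$-H\"older gradient such that $\psi_0=\Psi$ and $\nabla\psi_0=p$ on $K$.
\end{lemma}

The operator does not depend on $\alpha$, and the values of $\psi_0$ near a point of $K$ depend only on $(\Psi,p)$ near that point. Therefore $\nabla\psi_0$ is Lipschitz near every point of $K$ around which \eqref{wh} holds with $\alpha=1$. To see this, multiply the jet $(\Psi,p)$ by a smooth cutoff function and apply the lemma with $\alpha=1$.

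\section{Asymptotic analysis}\label{sec2}

As in \cite{aas,bc}, a \emph{strong global solution} of \eqref{dyn} is a pair of locally absolutely continuous functions $x,v:[0,+\infty)\to\R^n$ satisfying the inclusion for all $t$ and the equation for almost all $t$. The map $P=(\lambda I+\partial\phi)^{-1}$ is Lipschitz continuous. In the variable $z=\lambda x+v$ the system becomes
\begin{equation}\label{zeq}
x=P(z),\qquad\dot z+z=\lambda P(z)-\nabla\psi(P(z)).
\end{equation}
Thus $z$ is of class $C^1$, and $x,v$ are locally Lipschitz. For $(\phi,\psi)\in\HC(\alpha,\beta)$ the right-hand side is continuous and has linear growth, so global solutions exist. A solution is determined by its initial value if $\nabla\psi$ is Lipschitz near each point $x(t)$.

Throughout we write
$$g(t)=v(t)+\nabla\psi(x(t))=-\dot z(t)\in\partial_Lf(x(t)).$$
The difference $\phi(x(t))-\phi(x(s))$ lies between $\langle v(s),x(t)-x(s)\rangle$ and $\langle v(t),x(t)-x(s)\rangle$. Hence $\phi\circ x$ is locally Lipschitz with derivative $\langle v,\dot x\rangle$. Since $\partial\phi$ is monotone, we recover the energy identity of \cite{aas,bc},
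\begin{equation}\label{energy}
\frac{d}{dt}f(x(t))=-\lambda\|\dot x(t)\|^2-\langle\dot x(t),\dot v(t)\rangle\le-\lambda\|\dot x(t)\|^2\quad\text{for almost every }t.
\end{equation}
When $f\circ x$ is bounded from below we set $f_\infty=\lim_{t\to+\infty}f(x(t))$ and $E(t)=f(x(t))-f_\infty$. By \eqref{energy} and the Cauchy-Schwarz inequality,
\begin{equation}\label{length}
\int_a^b\|\dot x\|\,dt\le\big(\lambda^{-1}(b-a)(E(a)-E(b))\big)^{1/2}\qquad(0\le a\le b).
\end{equation}
For integers $k\ge0$ let
\begin{equation}\label{defR}
d_k=\big(E(k)-E(k+1)\big)^{1/2},\qquad R_k=2^{-k}+\sum_{i=0}^k2^{i-k}d_i .
\end{equation}
Then $d_k\to0$, $R_{k+1}=\frac12R_k+d_{k+1}$ and $R_k\to0$.

\begin{lemma}\label{basic}
Let $(\phi,\psi)\in\HC(\alpha,\beta)$, let $f$ be bounded from below and let $(x,v)$ be a strong global solution of \eqref{dyn}. Then:
\begin{itemize}
\item[(i)] $\|g(k+1)\|\le CR_k^\alpha$ for all $k$, and $g(t)\to0$ as $t\to+\infty$;
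\item[(ii)] $\omega(x)\subseteq\crit f$, and $f=f_\infty$ on $\omega(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) On $[k,k+1]$ the function $\tilde g(t)=v(t)+\nabla\psi(x(k))$ satisfies
$$\dot{\tilde g}+\tilde g=-\lambda\dot x+\nabla\psi(x(k))-\nabla\psi(x).$$
By \eqref{length}, the length of $x$ on this interval is at most $Cd_k$. As $(d_k)$ is bounded, we obtain
$$\|g(t)\|\le e^{k-t}\|g(k)\|+Cd_k^\alpha\qquad(k\le t\le k+1).$$
Iteration gives $\|g(k+1)\|\le Ce^{-k}+C\sum_{i\le k}e^{i-k}d_i^\alpha$. Both claims follow from $d_i\le2^{k-i}R_k$, $2^{-k}\le R_k$ and $2^\alpha<e$.

(ii) We argue as in \cite{bc}. If $t_k\to+\infty$ and $x(t_k)\to\ol x$, then $v(t_k)\to-\nabla\psi(\ol x)$ by (i). Hence $-\nabla\psi(\ol x)\in\partial\phi(\ol x)$. The subgradient inequality at $x(t_k)$ and lower semicontinuity give $\phi(x(t_k))\to\phi(\ol x)$.
\end{proof}

When $\beta$ is large, the exponent $\alpha$ in (i) can be improved at some time in each unit interval. This is where $\theta_2$ and $\theta_3$ come from.

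\begin{lemma}\label{key}
Under the assumptions of Lemma \ref{basic}, for all large $k$,
$$\min_{t\in[k,k+1]}\|g(t)\|\le CR_k^{\theta^*}.$$
\end{lemma}

\begin{proof}
If $\theta^*=\theta_1$, this is Lemma \ref{basic}(i). Assume $\theta^*>\theta_1$. Then $\beta>0$ and $v=\nabla\phi(x)$. Take $k$ so large that $d:=d_k\le1$. If $d=0$, then $x$ and $v$ are constant on $[k,k+1]$, so $g=0$ there. Let $d>0$. Since $d\le R_k$, it suffices to find a time at which $\|g\|\le Cd^{\theta^*}$.

Fix $\ell\in(0,d]$ and put $\tau=\ell/d$. The interval $[k,k+1]$ contains at least $1/(2\tau)$ nonoverlapping intervals of length $\tau$. One of them, $J=[a,a+\tau]$, satisfies
$$E(a)-E(a+\tau)\le2\tau d^2=2d\ell .$$
By \eqref{length}, the length of $x$ on $J$ is at most $C\ell$. Let $W=\max_J\|v-v(a)\|$. On $J$ we have $\|g-g(a)\|\le W+C\ell^\alpha$, while $\|\int_Jg\|\le C\ell+W$. Consequently
\begin{equation}\label{ga}
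\|g(a)\|\le C\big(d+\ell^\alpha+dW/\ell\big).
\end{equation}

I. Suppose that $\theta^*=\theta_2$. Then $\beta>\alpha$, so $\ell=d^{1/(1+\alpha-\beta)}\le d$ is an admissible choice. Since $W\le C\ell^\beta$, relation \eqref{ga} gives $\|g(a)\|\le Cd^{\theta_2}$.

II. Suppose that $\theta^*=\theta_3$. Choose $\ell=d^{1/\alpha}$ and consider, for $t\in J$, the Bregman distance
$$B(t)=\phi(x(a))-\phi(x(t))-\langle v(t),x(a)-x(t)\rangle+\tfrac\lambda2\|x(a)-x(t)\|^2.$$
By \eqref{dyn}, the convexity of $\phi$ and the H\"older continuity of $\nabla\psi$, we have almost everywhere on $J$
$$\dot B(t)=\langle g(t),x(a)-x(t)\rangle\le E(a)-E(t)+C\ell^{1+\alpha}\le Cd\ell .$$
As $B(a)=0$, it follows that $B\le Cd\ell\tau=C\ell^2$ on $J$. By \eqref{coco}, $W\le C\ell^{2/q}$. Now \eqref{ga} and \eqref{t3} give $\|g(a)\|\le C(d+d\,\ell^{2/q-1})\le Cd^{\theta_3}$.
\end{proof}

\section{Convergence of the trajectory below the threshold}\label{sec3}

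With Lemma \ref{key} in place of a relative error condition, we can follow the summation scheme of \cite{ab,bst}.

\begin{theorem}\label{conv}
Let $(\phi,\psi)\in\HC(\alpha,\beta)$, let $f$ be bounded from below, and let $(x,v)$ be a strong global solution of \eqref{dyn} with $x$ bounded. Suppose that at each point of $\omega(x)$ the function $f$ has the KL property with a desingularizing function $\varphi$ such that
\begin{equation}\label{intcond}
(\varphi')^{1/\theta^*}\text{ is integrable near }0.
\end{equation}
Then $\dot x\in L^1([0,+\infty);\R^n)$, and there is $\ol x\in\crit f$ such that $x(t)\to\ol x$ and $v(t)\to-\nabla\psi(\ol x)$.

Condition \eqref{intcond} is automatic if $\alpha=1$ or $\beta=1$. It holds with $\varphi(s)=Cs^{1-\theta}$ if $f$ has \L{}ojasiewicz exponent $\theta<\theta^*$.
\end{theorem}

\begin{proof}
If $E$ vanishes at some time, then $x$ is constant afterwards. So assume $E>0$. Cover the compact set $\omega(x)$ by finitely many KL neighborhoods and add the corresponding desingularizing functions. By Lemma \ref{basic}(ii) we obtain a single $\varphi$ satisfying \eqref{intcond} and $\varphi'(E(t))\|g(t)\|\ge1$ for all large $t$. Both $\varphi'$ and $E$ are nonincreasing, so Lemma \ref{key} yields
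$$\varphi'(E(k+1))^{1/\theta^*}\ge c/R_k$$
for large $k$. Therefore
$$\frac{d_{k+1}^2}{R_k}\le C\int_{E(k+2)}^{E(k+1)}\varphi'(s)^{1/\theta^*}ds,$$
and $\sum_kd_{k+1}^2/R_k<+\infty$. From $d_{k+1}\le\frac14R_k+d_{k+1}^2/R_k$ we get $R_{k+1}\le\frac34R_k+d_{k+1}^2/R_k$. Hence $\sum_kd_k\le\sum_kR_k<+\infty$. By \eqref{length}, $\dot x$ is integrable. The remaining assertions follow from Lemma \ref{basic}.
\end{proof}

\begin{remark}
The case $\beta=1$ is essentially the convergence theorem of \cite{bc}. The case $\alpha=1$, $\beta=0$ shows that its smoothness assumption on $\phi$ can be dropped. This case is a continuous-time counterpart of the normal map analysis in \cite{om}, since $g$ is the normal map evaluated at $z/\lambda$. Our concern is the range $\alpha,\beta<1$, where \eqref{intcond} is a real restriction.
\end{remark}

\section{Nonconvergent trajectories above the threshold}\label{sec4}

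\begin{theorem}\label{main}
Let $\alpha\in(0,1)$, $\beta\in[0,1)$, $\lambda>0$ and $\theta\in(\theta^*,1)$. Then there exist $n\ge1$, a pair $(\phi,\psi)\in\HC(\alpha,\beta)$ on $\R^n$ and a strong global solution $(x,v)$ of \eqref{dyn} such that:
\begin{itemize}
\item[(i)] $f=\phi+\psi$ is of class $C^1$, is bounded from below and has \L{}ojasiewicz exponent $\theta$;
\item[(ii)] $(x,v)$ is bounded and is the only solution with its initial value;
\item[(iii)] $\omega(x)=\crit f$ is a circle.
\end{itemize}
The same holds for $\theta=\theta^*$ if $\beta\le1/3$ or $\theta_1>\max\{\theta_2,\theta_3\}$. If $\beta\le1/3$, one can take $n=7$.
\end{theorem}

We prove a more general statement, which will also show that our rates are optimal. Since \eqref{dyn} is autonomous, we may start the time at $t=1$. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of the times and points involved, and $a\asymp b$ if $a\lesssim b\lesssim a$.

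\begin{proposition}\label{prop}
Let $\alpha,\beta\in(0,1)$, $\lambda>0$, $m\ge1$ and $\nu\in[\theta^*,1)$. Put $\theta=\nu m/(2m-1)$. Assume that $\theta\ge\alpha/(1+\alpha)$ and that one of the following conditions holds:
$$\text{\rm(A)}\quad\nu>\max\{\theta_2,\theta_3\},\qquad\qquad\text{\rm(B)}\quad\beta\le1/3 .$$
Then there are $(\phi,\psi)\in\HC(\alpha,\beta)$ and a solution on $[1,+\infty)$ with properties {\rm(i)} and {\rm(ii)} of Theorem \ref{main}, such that $\omega(x)=\crit f$, $f=0$ on this set, and $f(x(t))\asymp t^{1-2m}$. If $m=1$, then $\omega(x)$ is a circle. If $m>1$, then $x(t)\to0$ and $\|x(t)\|\ge t^{1-m}$. In case {\rm(B)} the dimension is $7$.
\end{proposition}

The idea is to make $\dot v$ much larger than $\dot x$, while the term $\langle\dot x,\dot v\rangle$ in \eqref{energy} stays small. We use the trigonometric moment curve $(e^{i\sigma},e^{2i\sigma})$, familiar from the theory of neighborly polytopes \cite{gale}. It has supporting hyperplanes with fourth order contact, and their normals move orthogonally to the curve. One such curve fits into the graph of a $\beta$-H\"older convex gradient when $\beta\le1/3$. For larger $\beta$ we place copies at several scales in orthogonal subspaces, in the manner of Assouad's embedding \cite{assouad}. As in \cite{bp}, the orbit is prescribed first and the functions are interpolated afterwards. A last variable then enforces the \L{}ojasiewicz inequality away from the orbit.

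\subsection*{The curves}

We identify $\C$ with $\R^2$. For $t\ge1$ define
$$\delta=t^{-m},\qquad\gamma=\delta^\nu,\qquad L=\gamma^{1/\alpha},\qquad V=\gamma L/\delta=L^b,\qquad\text{where }b=1+\alpha-\alpha/\nu .$$
The speed of $x$ will be of order $\delta$, and the size of $g$ of order $\gamma$. The assumptions give
\begin{equation}\label{facts}
\max\{\alpha,\beta\}\le b<1,\qquad\delta^{1/\alpha}\le L\le\delta\le\gamma\le1,\qquad LV\le\gamma^{1+1/\alpha}\le\gamma^{1/\theta}=t\delta^2 .
\end{equation}
In case (A) we have $b>\beta$.

The slow component of the trajectory is the plane curve
$$Y(t)=(1+t^{-1/2})e^{i\log t}\quad\text{if }m=1,\qquad\qquad Y(t)=t^{1-m}\quad\text{if }m>1.$$
In both cases $|\dot Y|\asymp\delta$, $|\ddot Y|\lesssim\delta/t$, and
\begin{equation}\label{sep}
|Y(t')-Y(t)|\gtrsim\begin{cases}\delta(t)(t'-t)&\text{if }t\le t'\le2t,\\ \sqrt t\,\delta(t)&\text{if }t'\ge2t.\end{cases}
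\end{equation}
For $m=1$, the first bound follows by comparing arguments and the second by comparing moduli.

Next we choose the scales $\ell_j=\delta^{s_j}$. In case (A), put
\begin{equation}\label{eps}
\varepsilon=\frac14\min\Big\{\frac\nu\alpha\Big(\frac b\beta-1\Big),\ q(\nu-\theta_3)\Big\}>0,
\end{equation}
and take a partition $1-1/m=s_0<s_1<\dots<s_N=1/\alpha$ of mesh at most $\varepsilon$ that contains $\nu/\alpha$. In case (B), take only the exponent $\nu/\alpha$. The index with $\ell_j=L$ is called the \emph{main} index. Set
$$\tau_j=\frac{\ell_j}{\delta},\qquad A_j=\min\{\ell_j,L\},\qquad B_j=\frac{A_j^{1+\alpha}}{\delta},\qquad\sigma_j(t)=\Lambda\int_1^t\frac{ds}{\tau_j(s)} .$$
The constant $\Lambda\ge1$ will be fixed in \eqref{Lambda}. We have $\tau_j\le t$. The amplitudes $A_j\le L$ and $B_j\le V$ are negative powers of $t$, and they equal $L$ and $V$ for the main index. Define the blocks
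\begin{equation}\label{block}
U_j=A_j\big(e^{i\sigma_j},e^{2i\sigma_j}\big),\qquad\zeta_j=B_j\big(e^{i\sigma_j},-\tfrac14e^{2i\sigma_j}\big)\in\C^2 .
\end{equation}
There is one exception: in case (A) the last block, for which $A_N=B_N=\ell_N$, is
$$U_N=\zeta_N=\ell_Ne^{i\sigma_N}\in\C .$$
Let $U=(U_j)_j$ and $\zeta=(\zeta_j)_j$. The curve $\zeta$ will be the gradient of $\phi$ along $U$.

Since $\tau_j\le t$, each differentiation costs a factor $1/\tau_j$. For $k=0,1,2$,
\begin{equation}\label{der}
\|U_j^{(k)}\|\lesssim A_j\tau_j^{-k},\qquad\|\zeta_j^{(k)}\|\lesssim B_j\tau_j^{-k}.
\end{equation}
Moreover, by \eqref{facts},
\begin{equation}\label{amp}
A_j/\tau_j\le\delta\le A_j^\alpha,\qquad B_j/\tau_j\le A_j^\alpha,\qquad B_j\le A_j^\alpha,\qquad A_j^\alpha\le\min\{\gamma,\ell_j^\alpha\}.
\end{equation}
For the blocks \eqref{block}, a direct computation gives
\begin{equation}\label{null}
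\langle\zeta_j,\dot U_j\rangle=\tfrac34\dot A_jB_j,\qquad\langle\dot\zeta_j,\dot U_j\rangle=\tfrac34\dot A_j\dot B_j .
\end{equation}
In the second identity the terms in $A_jB_j\dot\sigma_j^2$ cancel, which is the reason for the coefficient $-\frac14$. Using $LV/t^2\le\delta^2$, and $\zeta_N=U_N$ for the exceptional block, we conclude that
\begin{equation}\label{diss}
\|\dot U\|\lesssim\delta,\qquad\|\dot\zeta\|\lesssim\gamma,\qquad0\le\langle\dot U,\dot\zeta\rangle\lesssim\delta^2 .
\end{equation}

\subsection*{The convex function}

Let $\Phi(t)=-\int_t^\infty\langle\zeta,\dot U\rangle\,ds$, so that $0\le\Phi\lesssim LV$. At $t=+\infty$ we give $U,\zeta,\Phi$ the value $0$. For $t,t'\in[1,+\infty]$ put
$$D(t',t)=\Phi(t')-\Phi(t)-\langle\zeta(t),U(t')-U(t)\rangle .$$
By Lemma \ref{bh}, the following inequality is necessary for the existence of $\phi$.

\begin{lemma}\label{gap}
For all $t,t'\in[1,+\infty]$ we have $D(t',t)\gtrsim\|\zeta(t')-\zeta(t)\|^q$. Moreover, $D(+\infty,t)\ge cL(t)V(t)$ with $c$ independent of $\Lambda$.
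\end{lemma}

\begin{proof}
Write $D=\sum_jD_j$ according to the blocks, and put $\Delta_j=\sigma_j(t')-\sigma_j(t)$. We use \eqref{null} and the identity $\cos\Delta-\frac14\cos2\Delta=\frac34-\frac12(1-\cos\Delta)^2$. For the blocks \eqref{block} they give
\begin{equation}\label{Dj}
D_j(t',t)=\frac34\int_t^{t'}\dot A_j(s)\big(B_j(s)-B_j(t)\big)ds+\frac12A_j(t')B_j(t)(1-\cos\Delta_j)^2 ,
\end{equation}
where the last term is absent if one of the times is infinite. Both terms are nonnegative, whatever the order of $t$ and $t'$, because $A_j$ and $B_j$ decrease. For the exceptional block,
\begin{equation}\label{DN}
D_N(t',t)=\tfrac12|U_N(t')-U_N(t)|^2\ge\ell_N(t)\ell_N(t')(1-\cos\Delta_N).
\end{equation}

Let $t\ne t'$, $t_1=\min\{t,t'\}$ and $h=|t'-t|$. Functions written without an argument are evaluated at $t_1$. Powers of the time are comparable on $[t_1,2t_1]$. Hence the integral in \eqref{Dj} for the main index gives
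\begin{equation}\label{rad}
D(t',t)\ge cLV\min\{1,(h/t_1)^2\}
\end{equation}
when $h\le t_1$. The integral increases with the later of the two times, so \eqref{rad} holds for all $h\le+\infty$. The constant $c$ does not involve the phases, which proves the second assertion.

Since $b\ge\beta$, we have $LV\ge V^q$. Also $\|\zeta(t')-\zeta(t)\|\lesssim V$. So \eqref{rad} proves the first assertion when $h\ge c_1t_1$, for any fixed $c_1\in(0,1]$. It remains to treat $h<c_1t_1$.

\emph{Case} (B). There is one block; let $\Delta$ be its phase difference. We have
$$\|\zeta(t')-\zeta(t)\|\lesssim V\big(h/t_1+|e^{i\Delta}-1|\big).$$
By \eqref{Dj} and \eqref{rad},
$$D\gtrsim LV\big((h/t_1)^2+|e^{i\Delta}-1|^4\big)\gtrsim V^q\big(\|\zeta(t')-\zeta(t)\|/V\big)^4 .$$
The last ratio is bounded and $q\ge4$, so the claim follows.

\emph{Case} (A). Put $r=\delta h$ and $\varrho=\min\{r,L\}$. From $\|\dot\zeta\|\lesssim\gamma$ and $\|\zeta\|\lesssim V$ we obtain
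\begin{equation}\label{dz}
\|\zeta(t')-\zeta(t)\|\lesssim\gamma\varrho/\delta .
\end{equation}
Note that $h/\tau_j=r/\ell_j$. Choose $c_1$ so small that, for every $j$, the inequality $r\le c_1\ell_j$ implies $|\Delta_j|\le\pi$. It then also implies $1-\cos\Delta_j\gtrsim(r/\ell_j)^2$. Since $\ell_0=t_1\delta$, we are in the range $r<c_1\ell_0$.

Suppose first that $r\le c_1\ell_N$. Then \eqref{DN} gives $D\gtrsim r^2$. On the other hand, by \eqref{t3},
$$(\gamma r/\delta)^q\le r^2\,\ell_N^{q-2}\,\delta^{(\nu-1)q}=r^2\delta^{q(\nu-\theta_3)}\le r^2 .$$
Together with \eqref{dz}, this is the claim.

Otherwise $c_1\ell_{j+1}<r\le c_1\ell_j$ for some $j<N$. Then $r/\ell_j\gtrsim\delta^\varepsilon$ and $A_j\ge\varrho$, so \eqref{Dj} gives
$$D\gtrsim A_jB_j(r/\ell_j)^4\gtrsim\delta^{4\varepsilon}\,\delta^{-1}\varrho^{2+\alpha}.$$
The quotient $\delta^{-1}\varrho^{2+\alpha}/(\gamma\varrho/\delta)^q$ is a monotone function of $\varrho$, and $c_1\ell_N\le\varrho\le L$. At $\varrho=L$ it equals $L^{1-b/\beta}$, and at $\varrho=\ell_N$ it equals $\delta^{q(\theta_3-\nu)}$. By \eqref{eps}, both values are at least $\delta^{-4\varepsilon}$. Hence $D\gtrsim(\gamma\varrho/\delta)^q$, and \eqref{dz} completes the proof.
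\end{proof}

The interpolation by a convex envelope in the next lemma is due to Azagra, Le Gruyer and Mudarra \cite{alm}. We add a majorant that keeps $\nabla\phi$ small near the origin.

\begin{lemma}\label{phi}
There is a convex function $\phi$ of the variable $u$, with $\beta$-H\"older gradient, such that $\phi(U(t))=\Phi(t)$ and $\nabla\phi(U(t))=\zeta(t)$ for all $t\in[1,+\infty]$, and
\begin{equation}\label{small}
0\le\phi(u)\le C_0\|u\|^{1+\alpha},\qquad\|\nabla\phi(u)\|\le4C_0\|u\|^\alpha\qquad\forall u .
\end{equation}
The constant $C_0$ is independent of $\Lambda$.
\end{lemma}

\begin{proof}
Consider the affine functions $a_t(u)=\Phi(t)+\langle\zeta(t),u-U(t)\rangle$ for $t\in[1,+\infty]$. In particular $a_{+\infty}=0$. By Lemma \ref{gap} and Young's inequality, there is $M$ such that
$$a_t(u)-a_{t'}(u)=D(t,t')+\langle\zeta(t)-\zeta(t'),u-U(t)\rangle\ge-M\|u-U(t)\|^{1+\beta}$$
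for all $t,t',u$. Furthermore,
$$a_t(u)=\langle\zeta(t),u\rangle-D(+\infty,t)\le L^b\big(C\|u\|-cL\big),$$
with $c,C$ independent of $\Lambda$. If the right-hand side is positive, then $L\le\min\{1,C\|u\|/c\}$. So for some $C_0$ independent of $\Lambda$,
$$a_t(u)\le Q(u):=C_0\int_0^{\|u\|}\min\{1,s\}^b\,ds\qquad\forall t,u.$$
The gradient of $Q$ is bounded and $b$-H\"older, hence $\beta$-H\"older. Since $b\ge\alpha$, we have $Q(u)\le C_0\|u\|^{1+\alpha}$.

Let $G$ be the pointwise infimum of $Q$ and of all the functions $a_t+M\|\cdot-U(t)\|^{1+\beta}$. Let $\phi$ be the largest convex function below $G$. We have shown that $G\ge a_{t'}$ for every $t'$. Therefore
$$a_t\le\phi\le a_t+M\|\cdot-U(t)\|^{1+\beta}\quad\forall t,\qquad\qquad0\le\phi\le Q .$$
The first pair of inequalities gives the interpolation conditions.

The functions defining $G$ satisfy \eqref{second} with a common constant $M'$, and so does their infimum. Hence, for fixed $h$, the convex function $\frac12\big(\phi(\cdot+h)+\phi(\cdot-h)-M'\|h\|^{1+\beta}\big)$ lies below $G$, and thus below $\phi$. By Lemma \ref{bh}, $\nabla\phi$ is $\beta$-H\"older. Finally, convexity gives
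$$\|\nabla\phi(u)\|\,\|u\|\le\max_{\|h\|=\|u\|}\phi(u+h)\le4C_0\|u\|^{1+\alpha}.\qedhere$$
\end{proof}

We have $\|U(t)\|\le CL(t)$ with $C$ independent of $\Lambda$. By \eqref{small}, there is $C_1$, independent of $\Lambda$, such that
\begin{equation}\label{C1}
\|\nabla\phi(u)\|\le C_1\gamma(t)+4C_0\|u-U(t)\|^\alpha\qquad\forall t,u .
\end{equation}
We now fix
\begin{equation}\label{Lambda}
\Lambda=C_1+2 .
\end{equation}

\subsection*{The nonconvex function}

Let $X=(Y,U)$, and let $\Omega$ be the set of cluster points of $X$. It is a circle if $m=1$ and the origin if $m>1$. The set $K=X([1,+\infty))\cup\Omega$ is compact. For $X$ to solve \eqref{dyn}, the gradient and the value of $\psi$ along $X$ should be
\begin{equation}\label{defp}
p=-\lambda\dot X-(0,\dot\zeta+\zeta),\qquad\Psi(t)=-\int_t^\infty\langle p,\dot X\rangle\,ds .
\end{equation}
By \eqref{diss},
\begin{equation}\label{value}
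\Phi(t)+\Psi(t)=\int_t^\infty\big(\lambda\|\dot X\|^2+\langle\dot U,\dot\zeta\rangle\big)ds\asymp t\delta^2 .
\end{equation}
In the first coordinate of the main block, the component of $-p$ along $ie^{i\sigma_j}$ is $(\lambda L+V)\Lambda\delta/L\ge\Lambda\gamma$. Together with \eqref{facts}, \eqref{der} and \eqref{amp}, this gives
\begin{equation}\label{sizep}
\Lambda\gamma\le\|p\|\lesssim\gamma,\qquad|\Psi|\lesssim t\delta^2=\gamma^{1/\theta}.
\end{equation}

\begin{lemma}\label{psi}
There is a bounded function $\psi_0$ of $\xi=(y,u)$, with $\alpha$-H\"older gradient, such that $\psi_0(X(t))=\Psi(t)$ and $\nabla\psi_0(X(t))=p(t)$ for all $t\ge1$, and such that $\psi_0$ and $\nabla\psi_0$ vanish on $\Omega$. Its gradient is Lipschitz near every point $X(t)$.
\end{lemma}

\begin{proof}
By \eqref{sep}, $X$ is injective and does not meet $\Omega$. We regard $(\Psi,p)$ as a function on $K$ that vanishes on $\Omega$, and we verify \eqref{wh}.

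Let $t\le t'\le2t$ and $r=\delta(t)(t'-t)\le1$. By \eqref{sep}, $\|X(t')-X(t)\|\gtrsim r$. By \eqref{der} and \eqref{amp}, the $j$-th block of $p$ satisfies $\|p_j\|\lesssim\ell_j^\alpha$ and $\|\dot p_j\|\lesssim\ell_j^\alpha/\tau_j$. Its oscillation on $[t,t']$ is therefore at most
$$C\ell_j^\alpha\min\{1,r/\ell_j\}\le Cr^\alpha .$$
The oscillation of $\dot Y$ is at most $Cr/t\le Cr^\alpha$. This proves the first inequality in \eqref{wh}. For the second, with base point $X(s)$, $s\in\{t,t'\}$, the remainder is $\pm\int_t^{t'}\langle p-p(s),\dot X\rangle$. Its absolute value is at most $Cr^{1+\alpha}$.

Now let one point be $X(t)$, and let the other lie in $\Omega$ or be $X(t')$ with $t'\ge2t$. By \eqref{sep}, their distance is at least $c\rho$, where $\rho=\sqrt t\,\delta(t)\le1$. At both points, \eqref{sizep} gives $\|p\|\lesssim\delta(t)^\alpha\le\rho^\alpha$ and $|\Psi|\lesssim\rho^2\le\rho^{1+\alpha}$. So \eqref{wh} holds here as well. For two points of $\Omega$ it is trivial.

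Lemma \ref{whitney} now provides $\psi_0$. Near $X(t)$ the set $K$ is a smooth regular arc, on which $p$ is smooth and $\dot\Psi=\langle p,\dot X\rangle$. Thus \eqref{wh} holds there with $\alpha=1$, and the last assertion follows from the comment after Lemma \ref{whitney}.
\end{proof}

We have no control over the critical points of $\phi+\psi_0$ outside $K$. We remove them with an additional real variable $w$.

\begin{lemma}\label{corr}
There is a bounded function $S(\xi,w)$ with $\alpha$-H\"older gradient, of class $C^\infty$ on $\{u\ne0\}$, such that:
\begin{itemize}
\item[(i)] $S$ and $\nabla S$ vanish on $K\times\{0\}$, and $\partial_wS>0$ everywhere else;
\item[(ii)] if $d:=\max\{\dist(\xi,K),|w|\}$ satisfies $\|u\|^2\le d\le1$, then $\partial_wS(\xi,w)\gtrsim d^\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
For $k\ge0$, mollification gives smooth functions $\chi_k$ with values in $[0,1]$ that vanish near $K$, equal $1$ where $\dist(\cdot,K)\ge2^{-k}$, and have $i$-th derivatives bounded by $C_i2^{ki}$. Put
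$$S(\xi,w)=\sum_{k\ge0}2^{-k(1+\alpha)}e^{-2^k\|u\|^2}\Big(\chi_k(\xi)\tanh(2^kw)+\tanh^3(2^kw)\Big).$$
The $i$-th derivatives of the $k$-th term are $O(2^{-k(1+\alpha-i)})$. Hence $S$ is bounded. Since $0<\alpha<1$, its gradient changes over a distance $h$ by at most
$$C\sum_{k\ge0}\min\{2^{-k\alpha},2^{k(1-\alpha)}h\}\lesssim h^\alpha .$$
The Gaussian factor makes all differentiated series converge locally uniformly on $\{u\ne0\}$. Finally,
$$\partial_wS=\sum_{k\ge0}2^{-k\alpha}e^{-2^k\|u\|^2}\,\frac{\chi_k(\xi)+3\tanh^2(2^kw)}{\cosh^2(2^kw)},$$
and (i) follows. For (ii), let $d>0$ and keep only the term with $2^{-k}\le d<2^{1-k}$. For this $k$ we have $2^k\|u\|^2<2$ and $2^k|w|<2$, and either $\chi_k(\xi)=1$ or $2^k|w|\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
On the space of the variables $(y,u,w)$, consider $\phi=\phi(u)$ and $\psi=\psi_0(y,u)+S(y,u,w)$. In case (B) this space has dimension $2+4+1=7$. We have $(\phi,\psi)\in\HC(\alpha,\beta)$, and $f$ is of class $C^1$ and bounded from below. By \eqref{defp} and Lemmas \ref{phi}, \ref{psi} and \ref{corr},
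$$x=(Y,U,0),\qquad v=(0,\zeta,0)$$
is a bounded solution of \eqref{dyn}. Since $U(t)\ne0$, the gradient of $\psi$ is Lipschitz near each $x(t)$, so the solution is unique. By \eqref{value}, $f(x(t))\asymp t^{1-2m}$. The description of $\omega(x)=\Omega\times\{0\}$ and the lower bound for $\|x(t)\|$ follow from the definition of $Y$.

Outside $K\times\{0\}$ we have $\partial_wf>0$. At $x(t)$ we have $\nabla_yf=-\lambda\dot Y\ne0$. On $\Omega\times\{0\}$ both $f$ and $\nabla f$ vanish. Hence $\crit f=\Omega\times\{0\}$.

It remains to prove the \L{}ojasiewicz inequality. Let $(\xi,w)$ be close to $\Omega\times\{0\}$, define $d$ as in Lemma \ref{corr}, and let $\xi^\circ$ be a point of $K$ nearest to $\xi$. If $\xi^\circ=X(t)$, then $t$ is large, and we evaluate $\gamma,L,p,\Psi$ at $t$. If $\xi^\circ\in\Omega$, we give them the value $0$. In both cases $\|u\|\le CL+d$ and $\|\nabla\psi(\xi,w)-(p,0)\|\lesssim d^\alpha$. From \eqref{C1}, \eqref{Lambda} and \eqref{sizep} we deduce that
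\begin{equation}\label{low1}
\|\nabla f(\xi,w)\|\ge2\gamma-C_2d^\alpha
\end{equation}
for some constant $C_2$. We claim that
\begin{equation}\label{low2}
\|\nabla f(\xi,w)\|\gtrsim\gamma+d^\alpha .
\end{equation}
If $\|u\|^2\le d$, then $\|\nabla f\|\ge\partial_wS\gtrsim d^\alpha$, and \eqref{low2} follows from \eqref{low1}. Otherwise $d<(CL+d)^2$. As $d$ is small, this gives $d\lesssim L^2$, that is, $d^\alpha\lesssim\gamma^2$. As $\gamma$ is small, \eqref{low1} again yields \eqref{low2}.

On the other hand, \eqref{small}, \eqref{sizep} and the first order expansion of $\psi$ at $(\xi^\circ,0)$ give
$$|f(\xi,w)|\lesssim(L+d)^{1+\alpha}+\gamma^{1/\theta}+\gamma d+d^{1+\alpha}\lesssim\gamma^{1/\theta}+(\gamma+d^\alpha)^{1+1/\alpha}\lesssim(\gamma+d^\alpha)^{1/\theta}.$$
In the last step we used $\theta\ge\alpha/(1+\alpha)$. By \eqref{low2}, $|f|^\theta\lesssim\|\nabla f\|$ on a neighborhood of $\crit f$.
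\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\beta=0$, replace it by $\min\{\alpha,1/3\}$. This makes the class $\HC(\alpha,\beta)$ smaller and leaves $\theta^*=\alpha$ unchanged. Now apply Proposition \ref{prop} with $m=1$ and $\nu=\theta\ge\alpha$. We use case (B) if $\beta\le1/3$ and case (A) otherwise.
\end{proof}

\begin{remark}
For $\alpha=1/2$ and $\beta=1/3$ we have $\theta^*=1/2$. So there is a nonconvergent bounded trajectory in $\R^7$ for an objective that satisfies the Polyak-\L{}ojasiewicz inequality $|f|\le C\|\nabla f\|^2$ near its critical set. In all our examples $f$ is a KL function of class $C^1$, so the bounded solutions of $\dot x=-\nabla f(x)$ converge. The failure is caused by the splitting $f=\phi+\psi$.
\end{remark}

\subsection*{Definable splittings}

Semialgebraic functions, and more generally functions definable in an o-minimal structure \cite{dm}, are the usual source of KL functions. For \eqref{dyn}, definability of the splitting gives more than the KL property of the sum.

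\begin{theorem}\label{definable}
Let $\phi$ be proper, convex and lower semicontinuous, and let $\psi$ be of class $C^1$. Suppose that both are definable in the same o-minimal structure. If $(x,v)$ is a strong global solution of \eqref{dyn} with $x$ bounded, then $\dot x$ is integrable and $x(t)$ converges to a critical point of $f$.
\end{theorem}

\begin{proof}
By \eqref{zeq}, $z$ stays in a ball. By lower semicontinuity, $f\circ x$ is bounded from below. We may assume $E>0$, since otherwise $x$ is eventually constant. Let $h=\phi+\frac\lambda2\|\cdot\|^2$, so that $P=\nabla h^*$, and let
$$F(z)=f(P(z))-f_\infty=\langle z,P(z)\rangle-h^*(z)-\tfrac\lambda2\|P(z)\|^2+\psi(P(z))-f_\infty .$$
By cell decomposition \cite{dm}, the ball is a finite disjoint union of definable $C^2$ submanifolds on each of which $P$ is of class $C^2$. Let $M$ be one of them, and let $P'$ be the differential of $P|_M$. Then $F|_M$ is of class $C^1$, with
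$$dF(z)\xi=\big\langle z-\lambda P(z)+\nabla\psi(P(z)),P'(z)\xi\big\rangle\qquad(\xi\in T_zM).$$
The bilinear form $\mathfrak b(\xi,\xi')=\langle\xi,P'(z)\xi'\rangle$ on $T_zM$ is symmetric, because the one-form $\langle P,dz\rangle=dh^*$ is closed on $M$. The cocoercivity of $P$ gives $\lambda\|P'(z)\xi\|^2\le\mathfrak b(\xi,\xi)\le\|\xi\|^2/\lambda$.

Almost every $t$ with $z(t)\in M$ is a limit of other such times. At almost every such $t$ we therefore have $\dot z\in T_zM$, $\dot x=P'(z)\dot z$ and, by \eqref{zeq}, $dF(z)\xi=-\mathfrak b(\dot z,\xi)$. In particular $-\dot E=\mathfrak b(\dot z,\dot z)$. By the Cauchy-Schwarz inequality for $\mathfrak b$, both $\|\nabla_MF(z)\|$ and $\|\dot x\|$ are at most $(-\dot E/\lambda)^{1/2}$. Hence
$$-\dot E\ge\lambda\|\nabla_MF(z)\|\,\|\dot x\|.$$

We now use Kurdyka's inequality for a definable $C^1$ function on a bounded definable submanifold (\cite[Theorem 1]{kur}, see \cite[Section 4]{bdls}). It provides $\eta>0$ and an increasing continuous $\varphi:[0,\eta)\to[0,+\infty)$, of class $C^1$ on $(0,\eta)$, such that $\varphi'(F)\|\nabla_MF\|\ge1$ on $M\cap\{0<F<\eta\}$. By adding finitely many such functions we may use the same $\varphi$ for all $M$. Then $\lambda\|\dot x\|\le-\frac d{dt}\varphi(E)$ for almost all large $t$. So $\dot x$ is integrable and $x$ has a limit $\ol x$. By \eqref{zeq}, $v(t)\to-\nabla\psi(\ol x)$, whence $\ol x\in\crit f$.
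\end{proof}

\section{Convergence rates}\label{sec5}

For Lipschitz gradients, the rates in \cite{bc} are exponential when $\theta=1/2$ and of order $t^{-(1-\theta)/(2\theta-1)}$ when $\theta>1/2$. In the class $\HC(\alpha,\beta)$ the role of $\theta$ is taken by $\theta/\theta^*$.

\begin{theorem}\label{rates}
Let $(\phi,\psi)\in\HC(\alpha,\beta)$. Suppose that $f$ is bounded from below and has \L{}ojasiewicz exponent $\theta<\theta^*$. Let $(x,v)$ be a strong global solution of \eqref{dyn} with $x$ bounded, and let $\ol x$ be the limit of $x$. Then:
\begin{itemize}
\item[(i)] if $\theta\le\theta^*/2$, then $f(x(t))-f(\ol x)$ and $\|x(t)-\ol x\|$ are $O(e^{-ct})$ for some $c>0$;
\item[(ii)] if $\theta>\theta^*/2$, then
$$f(x(t))-f(\ol x)=O\Big(t^{-\frac{\theta^*}{2\theta-\theta^*}}\Big),\qquad\|x(t)-\ol x\|=O\Big(t^{-\frac{\theta^*-\theta}{2\theta-\theta^*}}\Big).$$
\end{itemize}
If $\alpha,\beta<1$ and $\theta\ge\alpha/(1+\alpha)$, then neither exponent in {\rm(ii)} can be improved over the class $\HC(\alpha,\beta)$, taken in all dimensions.
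\end{theorem}

\begin{proof}
Put $\mu=\max\{\theta/\theta^*,1/2\}<1$ and $H_k=E(k+1)+\frac12R_k^2>0$. From $R_{k+1}^2\le\frac12R_k^2+2d_{k+1}^2$ we get $H_k-H_{k+1}\ge\frac14R_k^2$. For large $k$, the \L{}ojasiewicz inequality and Lemma \ref{key} give $E(k+1)^\theta\le CR_k^{\theta^*}$, so that $H_k^\mu\le CR_k$. Thus
$$H_k-H_{k+1}\ge cH_k^{2\mu}.$$

If $\mu=1/2$, then $H_k$ decays geometrically. Summing \eqref{length} over unit intervals proves (i).

If $\mu>1/2$, convexity gives
$$H_{k+1}^{1-2\mu}-H_k^{1-2\mu}\ge(2\mu-1)H_k^{-2\mu}(H_k-H_{k+1})\ge(2\mu-1)c .$$
Hence $E(t)=O(t^{-1/(2\mu-1)})$. By \eqref{length}, the length of $x$ on $[t,2t]$ is $O(t^{-(1-\mu)/(2\mu-1)})$. Summing over dyadic intervals proves (ii).

For the last assertion we may assume $\beta>0$, as in the proof of Theorem \ref{main}. Take $\theta^*<\nu<\min\{1,2\theta\}$ and $m=\theta/(2\theta-\nu)>1$. Then $\theta=\nu m/(2m-1)$. Proposition \ref{prop} gives an objective with \L{}ojasiewicz exponent $\theta$ and a trajectory such that
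$$f(x(t))-f(\ol x)\asymp t^{-\frac{\nu}{2\theta-\nu}},\qquad\|x(t)-\ol x\|\ge t^{-\frac{\nu-\theta}{2\theta-\nu}} .$$
As $\nu$ decreases to $\theta^*$, these exponents tend to those in (ii).
\end{proof}

\begin{remark}
If $\alpha<1$, $\beta\le1/3$ and $\theta\ge\alpha/(1+\alpha)$, one can take $\nu=\theta^*$ in the last step, so the rates in (ii) are attained in $\R^7$. For instance, let $\beta=0$, $\alpha\in(1/2,1)$ and $\theta=1/2$. Then the worst-case rate of the trajectory is exactly $t^{-(\alpha-1/2)/(1-\alpha)}$, whereas it is exponential for $\alpha=1$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{aas} B. Abbas, H. Attouch, B.F. Svaiter, \emph{Newton-like dynamics and forward-backward methods for structured monotone inclusions in Hilbert spaces}, J. Optim. Theory Appl. 161, 331--360, 2014.

\bibitem{ama} P.-A. Absil, R. Mahony, B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim. 16, 531--547, 2005.

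\bibitem{assouad} P. Assouad, \emph{Plongements lipschitziens dans $\R^n$}, Bull. Soc. Math. France 111, 429--448, 1983.

\bibitem{ab} H. Attouch, J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program. 116, 5--16, 2009.

\bibitem{as} H. Attouch, B.F. Svaiter, \emph{A continuous dynamical Newton-like approach to solving monotone inclusions}, SIAM J. Control Optim. 49, 574--598, 2011.

\bibitem{alm} D. Azagra, E. Le Gruyer, C. Mudarra, \emph{Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces}, J. Funct. Anal. 274, 3003--3032, 2018.

\bibitem{bdls} J. Bolte, A. Daniilidis, A. Lewis, M. Shiota, \emph{Clarke subgradients of stratifiable functions}, SIAM J. Optim. 18, 556--572, 2007; arXiv:math/0601530.

\bibitem{bp} J. Bolte, E. Pauwels, \emph{Curiosities and counterexamples in smooth convex optimization}, Math. Program. 195, 553--603, 2022.

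\bibitem{bst} J. Bolte, S. Sabach, M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program. 146, 459--494, 2014.

\bibitem{bc} R.I. Bo\c t, E.R. Csetnek, \emph{Newton-like dynamics associated to nonconvex optimization problems}, arXiv:1703.01339, 2017.

\bibitem{dm} L. van den Dries, C. Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J. 84, 497--540, 1996.

\bibitem{gale} D. Gale, \emph{Neighborly and cyclic polytopes}, Proc. Sympos. Pure Math. 7, 225--232, 1963.

\bibitem{gpv} J.G. Garrido, P. P\'erez-Aros, E. Vilches, \emph{A Newton-like dynamical system for nonsmooth and nonconvex optimization}, arXiv:2412.05952, 2024.

\bibitem{kur} K. Kurdyka, \emph{On gradients of functions definable in o-minimal structures}, Ann. Inst. Fourier 48, 769--783, 1998.

\bibitem{loj} S. \L{}ojasiewicz, \emph{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}, Les \'Equations aux D\'eriv\'ees Partielles, \'Editions du CNRS, Paris, 87--89, 1963.

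\bibitem{niu} Y.-S. Niu, \emph{Continuous-time dynamics of the difference-of-convex algorithm}, arXiv:2604.06926, 2026.

\bibitem{om} W. Ouyang, A. Milzarek, \emph{A trust region-type normal map-based semismooth Newton method for nonsmooth nonconvex composite optimization}, arXiv:2106.09340, 2021.

\bibitem{pm} J. Palis, W. de Melo, \emph{Geometric Theory of Dynamical Systems}, Springer, New York, 1982.

\bibitem{stein} E.M. Stein, \emph{Singular Integrals and Differentiability Properties of Functions}, Princeton University Press, 1970.

\end{thebibliography}

\end{document}
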